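\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Cx}{\mathsf{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vphi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\mem}{mem}
\DeclareMathOperator{\cat}{cat}

\title{An Axiomatic Characterisation of Process Dimension\\
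for Classical and Non-Commutative Stationary Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
L\"ohr, Szko{\l}a and Ay proposed process dimension as a measure of
complexity, on the grounds that it is lower semi-continuous and additive over
ergodic components. We prove a converse. Consider a functional of stationary
processes which has these two properties, is multiplicative for independent
processes, does not increase under memoryless channels, does not depend on the
unit of time, and is bounded by the memory size of any generator. If its finite
values are integers, it is the process dimension. For real-valued functionals
the same conclusion follows from a single value: it suffices that one member of
an explicit family of noisy two-state processes has complexity two. This holds
for classical processes with finite alphabets and for quantum spin chains,
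without mixing assumptions. The proof also gives process dimension an
operational meaning. For a process with a strictly positive generator, it equals
the memory cost of generating the process alongside a suitable independent
catalyst. In general it is the lower semi-continuous envelope of this cost.
\end{abstract}

\section{Introduction}

Many measures of the complexity of a process are obtained by counting. One can
count causal states (\cite{CY}), the internal states of a smallest hidden Markov
model (HMM), or the dimensions of a smallest quantum memory (\cite{FNW}). One
can also count the dimensions of a smallest observable operator model (OOM), and
obtains the \emph{process dimension} (\cite{Gilbert,Heller,Jaeger}). These
numbers disagree, and each of them presupposes a class of models. At first sight
process dimension has the weakest claim among them. An OOM may contain negative
``probabilities'' and need not describe any physical device. There are processes
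of finite dimension with no finite HMM (\cite{FR}), and even with no
finite-dimensional quantum model (\cite{FLW}). Accordingly, the dimension is
mostly used as a lower bound for the other counts (\cite{RE,BTG}).

L\"ohr, Szko{\l}a and Ay argued in \cite{LSA} that process dimension is a
complexity measure in its own right. They noted the absence of an accepted
axiomatic description of such measures, and supported their proposal with two
theorems: process dimension is weak-$*$ lower semi-continuous, and it is the sum
of the dimensions of the ergodic components. This raises the question whether
properties of this kind single out process dimension, or whether it is one
admissible count among many.

We show that they single it out. We take the two theorems of \cite{LSA} as
axioms for a functional $\Cx$ on stationary processes and add four requirements.
The logarithm of $\Cx$ is additive for independent processes. Passing each symbol
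through a channel does not increase $\Cx$. Grouping symbols into blocks does not
change it. Finally, an HMM with $k$ states generates a process of complexity at
most $k$; in the non-commutative case, quantum memories may be given arbitrary
finite prices, which add over direct sums. None of the six axioms mentions
linear dependence or signed models. Our main result, Theorem~\ref{thm:main}, is
that process dimension is the only integer-valued functional which satisfies
them. In the classical case there are other real-valued solutions, and we do not
classify these. We prove, however, that a real-valued solution which gives the
value $2$ to one of the noisy two-state processes of Definition~\ref{def:bond}
equals the process dimension on \emph{every} stationary process.

The reason why signed models emerge from these axioms is a catalytic effect. Let
$\vphi$ have dimension $d$ and a strictly positive generator, possibly a very
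large one. We find processes $\chi$ that need exactly $k$ states, with $k$
arbitrarily large, such that independent copies of $\vphi$ and $\chi$ can be
generated together, without error, with a memory of size $dk+O(1)$. All but a
bounded part of this memory is classical. This leads to a second
characterisation of process dimension, in terms of physical generators alone
(Theorem~\ref{thm:cat}).

To our knowledge, neither characterisation has been given before. Requirements
for complexity measures, including additivity, are discussed in \cite{OBAJ}, and
invariance arguments in favour of the divergent part of the predictive
information are given in \cite{BNT}. Semi-continuity and ergodic decomposition
for statistical complexity are treated in \cite{Loehr}. Our axioms resemble those
of Strassen's asymptotic spectrum (\cite{Strassen}; see \cite{CLT} for
non-negative matrices), and we borrow from that theory the use of tensor powers
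to remove constant factors. The closest precursor of the catalytic effect that we
know is the observation in \cite{VGGT} that non-negative rank is not
multiplicative. The term catalyst comes from entanglement theory (\cite{JP}).

The paper is organised as follows. Section~\ref{sec:def} fixes the setting and
states the axioms. In Section~\ref{sec:lower} we show how the value at one noisy
process forces $\Cx\ge\dim$. Section~\ref{sec:upper} constructs the generators
needed for the opposite inequality. The two characterisations are stated and
proved in Section~\ref{sec:main}, which ends with examples on the role of the
hypotheses.

\section{OOMs, Generators and Complexity Measures}\label{sec:def}

The letters $\A$ and $\B$ denote \emph{finite-dimensional} C*-algebras. We write
$\A^*$ for the real vector space of Hermitian functionals on $\A$, so that
$(\A\otimes\B)^*=\A^*\otimes\B^*$, and put $\tr\mu=\mu(\one)$. For linear maps
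between such spaces, $E\ge E'$ means that $E-E'$ is completely positive. A
\emph{channel} is a completely positive map which preserves $\tr$. We call $E$
\emph{strictly positive} if $E\ge\tr(\cdot)\tau$ for some faithful positive
functional $\tau$. This says that the Choi matrix of $E$ is positive definite, so
it is an open condition.

A \emph{process} over $\A$ is a shift-invariant state $\vphi$ on
$\A^{\otimes\N}$, or equivalently on $\A^{\otimes\Z}$. Its marginal on $n$
consecutive sites is $\vphi_n$. The restriction of any functional $\mu$ to the
first $n$ sites is $\mu|_n$. Weak-$*$ convergence of processes means convergence
of all marginals. The independent product $\vphi\otimes\psi$ is a process over
the tensor product of the two algebras. For a channel $\Lambda$ defined on
$\A^*$, the process $\Lambda\vphi$ has marginals $\Lambda^{\otimes n}\vphi_n$.
The \emph{$m$-blocking} $\vphi^{[m]}$ is $\vphi$ regarded as a process over
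$\A^{\otimes m}$.

We treat two settings at once. In the \emph{classical setting} all algebras,
including the memory algebras below, are abelian, and processes are stationary
distributions on sequences over finite alphabets. In the \emph{non-commutative
setting} there is no restriction. Unless a setting is named, every statement
holds in each of the two.

\begin{definition}
An \emph{OOM} of $\vphi$ consists of a real vector space $V$, a linear map
$T\colon V\to\A^*\otimes V$, a vector $v\in V$ and a linear form $\ell$ on $V$,
such that the operators $T_a=(a\otimes\id)T$, for self-adjoint $a\in\A$, satisfy
$\ell T_\one=\ell$ and
\[ \vphi(a_1\otimes\cdots\otimes a_n)=\ell\, T_{a_n}\cdots T_{a_1}v . \]
The \emph{canonical OOM} has the space
\[ V_\vphi=\{\vphi(a\otimes\cdot\,) \mid n\in\N,\ a\in\A^{\otimes n}\text{ self-adjoint}\}, \]
with $T_a\mu=\mu(a\otimes\cdot\,)$, $v=\vphi$ and $\ell=\tr$. The \emph{process
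dimension} is $\dim(\vphi)=\dim V_\vphi\in\N\cup\{\infty\}$.
\end{definition}

By stationarity, $a$ and $\one\otimes a$ define the same element of $V_\vphi$.
Hence $V_\vphi$ is a vector space. It is the Hermitian part of the space used in
\cite{LSA}. Regarding $\vphi_{2n}$ as a bilinear form on
$\A^{\otimes n}\times\A^{\otimes n}$, we have
\begin{equation}\label{eq:rank}
	\dim(\vphi)=\sup_n\,\rank\vphi_{2n},
\end{equation}
and these ranks increase with $n$. In particular, every OOM of $\vphi$ has
dimension at least $\dim(\vphi)$.

\begin{definition}
A \emph{generator} of $\vphi$ with \emph{memory} $\B$ is a channel
$E\colon\B^*\to\A^*\otimes\B^*$ together with a state $\pi=E_\one\pi$ on $\B$,
such that $(\B^*,E,\pi,\tr)$ is an OOM of $\vphi$. It is \emph{strictly positive}
if $E$ is.
\end{definition}

The processes with a generator are the C*-finitely correlated states of
\cite{FNW}. A classical generator with memory $\CC^k$ is a stationary HMM with
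$k$ states, in which the output and the next state are drawn jointly.

\begin{definition}\label{def:axioms}
A \emph{complexity measure} assigns a number $\Cx(\vphi)\in[1,\infty]$ to every
process, over every algebra of the setting, subject to the following axioms.
\begin{itemize}
\item[(A1)] \emph{Semi-continuity.} For each $\A$, the functional $\Cx$ is
	weak-$*$ lower semi-continuous on the processes over $\A$.
\item[(A2)] \emph{Ergodic decomposition.} If $\vphi$ is a mixture, with positive
	weights, of distinct ergodic processes $\psi^1,\ldots,\psi^n$, then
	$\Cx(\vphi)=\sum_i\Cx(\psi^i)$. If $\vphi$ is not a finite mixture of ergodic
	processes, then $\Cx(\vphi)=\infty$.
\item[(A3)] \emph{Independence.} $\Cx(\vphi\otimes\psi)=\Cx(\vphi)\,\Cx(\psi)$.
\item[(A4)] \emph{Data processing.} $\Cx(\Lambda\vphi)\le\Cx(\vphi)$ for every
	channel $\Lambda$.
\item[(A5)] \emph{Unit of time.} $\Cx(\vphi^{[m]})=\Cx(\vphi)$ for all $m\in\N$.
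\item[(A6)] \emph{Memory.} There is a function $w\colon\N\to[1,\infty)$ with
	$w(1)=1$ such that $\Cx(\vphi)\le w(\B):=\sum_i w(k_i)$ whenever $\vphi$ has a
	generator with memory $\B=\bigoplus_i M_{k_i}(\CC)$.
\end{itemize}
\end{definition}

In the classical setting, (A6) just says that $\Cx(\vphi)$ is at most the number
of states of any HMM of $\vphi$.

\begin{proposition}\label{prop:dim}
Process dimension is a complexity measure. Moreover,
$\dim(\Lambda\vphi)=\dim(\vphi)$ if the channel $\Lambda$ is injective.
\end{proposition}
\begin{proof}
(A1) and (A2) are the two theorems of \cite[Section~5]{LSA}. Axioms (A3)--(A5)
and the last claim follow from \eqref{eq:rank}. Since a generator is an OOM, (A6)
holds with $w(k)=k^2$.
\end{proof}

\section{Noisy Bits and Classical Processes}\label{sec:lower}

Throughout this section, $\Cx$ is a complexity measure. We first study it on
processes whose past and future are linked by a single pair of random variables.

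\begin{definition}\label{def:bond}
Let $\omega$ be the distribution of a pair $(X,Y)$ of finite-valued random
variables, and let $(X_j,Y_j)_{j\in\Z}$ be independent copies of this pair. The
\emph{bond process} $\beta(\omega)$ emits the symbol $(Y_{j-1},X_j)$ at time $j$.
For $s\in(0,1]$, put
\[ \omega_s(x,y)=\tfrac14(1+sxy),\quad x,y\in\{\pm1\},
	\qquad\text{and}\qquad \beta_s=\beta(\omega_s). \]
\end{definition}

Thus $\beta_s$ emits a fresh fair bit together with a copy of the previous one,
and this copy is wrong with probability $(1-s)/2$. It has a two-state HMM. By
\eqref{eq:rank}, $\dim\beta(\omega)=\rank\omega$, so $\dim(\beta_s)=2$.

Write $\omega'\preceq\omega$ if $\omega'$ arises from $\omega$ by applying one
channel to $X$ and, independently, another one to $Y$. Call $\omega$
\emph{diagonal} if $X=Y$. By (A3), (A4) and (A6), the function
$F(\omega)=\Cx(\beta(\omega))$ satisfies
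\begin{equation}\label{eq:F}
\begin{gathered}
	F(\omega\otimes\omega')=F(\omega)F(\omega'),\qquad
	F(\omega')\le F(\omega)\ \text{ if }\omega'\preceq\omega,\\
	F(\delta)\le k\ \text{ if $\delta$ is diagonal with $k$ values.}
\end{gathered}
\end{equation}

The next lemma is the source of rigidity. Many noisy pairs can be produced
exactly from a resource of at most twice their rank, although a fixed fraction
of this resource consists of arbitrarily weak pairs. The first step of the proof
is Wyner's random sampling argument (\cite{Wyner}). The second step uses the weak
pairs to cancel the sampling error.

\begin{lemma}\label{lem:key}
For $s,\eta\in(0,1)$ there is a $K\in\N$ such that, for all sufficiently large
$n$, there is a diagonal distribution $\delta$ with $2^{Kn+1}$ values and
\[ \omega_s^{\otimes(K+1)n}\preceq\delta\otimes\omega_\eta^{\otimes n}. \]
\end{lemma}
\begin{proof}
All densities refer to uniform distributions. For $r\in\R$ and two sign vectors
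of equal length, let $D_r(x,y)=\prod_i(1+rx_iy_i)$. Put
\[ b=\frac{(1+\sqrt s)^2}{1+s}\in(1,2),\qquad \kappa=\frac{(1-s)\eta}{4}, \]
and choose $K$ with $\kappa^2(2/b)^K\ge4$. Let $L=Kn$. We have to produce the
density $D_s(x,y)D_s(x',y')$, where $x,y\in\{\pm1\}^L$ and $x',y'\in\{\pm1\}^n$.
The left party outputs $(x,x')$ and the right party outputs $(y,y')$.

\smallskip\noindent\emph{1.\ Sampling.}
For $z\in\{\pm1\}^L$, let $f_z=D_{\sqrt s}(z,\cdot)$. This is a probability
density. Checking one coordinate at a time, we see that for uniformly distributed
$z$ the random variable $f_z(x)f_z(y)/D_s(x,y)$ has mean $1$ and values in
$[0,b^L]$. Take $R=2^{L-n}$ independent samples $z^1,\ldots,z^R$ and set
\[ W(x,y)=\frac1R\sum_{i=1}^R f_{z^i}(x)f_{z^i}(y). \]
By Chernoff's inequality, the estimate
\begin{equation}\label{eq:W}
	|D_s(x,y)-W(x,y)|\le\kappa^nD_s(x,y)
\end{equation}
fails at a given $(x,y)$ with probability at most
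$2\exp(-\kappa^{2n}Rb^{-L}/3)\le2\exp(-2^n/3)$. There are only $4^{Kn}$ pairs
$(x,y)$. For large $n$, we may therefore fix samples for which \eqref{eq:W} holds
everywhere.

\smallskip\noindent\emph{2.\ Cancelling the error.}
Let $\theta=(1-s)^n$, so that $D_s(x',y')\ge\theta$. Define
\[ G_r(x,x';y,y')=\theta D_s(x,y)+\bigl(D_s(x,y)-W(x,y)\bigr)\bigl(D_r(x',y')-\theta\bigr). \]
Then
\begin{equation}\label{eq:split}
	D_s(x,y)D_s(x',y')=W(x,y)\bigl(D_s(x',y')-\theta\bigr)+G_s(x,x';y,y').
\end{equation}
A non-negative matrix with $2^n$ rows is a sum of $2^n$ non-negative products. The
first term in \eqref{eq:split} is thus a sum of $2^nR=2^L$ non-negative products
of a function of $(x,x')$ and a function of $(y,y')$. Its total mass is
$1-\theta$.

We have $|D_{s/\eta}(x',y')-\theta|\le2(2/\eta)^n$ and
$2(2/\eta)^n\kappa^n\le\theta$, so \eqref{eq:W} gives $G_{s/\eta}\ge0$. The
average of $G_r$ over $(y,y')$ is
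\[ p(x)=\theta+(1-\theta)\Bigl(1-2^{-L}\sum_yW(x,y)\Bigr)\ge\theta-\kappa^n>0 . \]
It depends neither on $x'$ nor on $r$, and its average over $x$ is $\theta$.

Let the common variable with distribution $\delta$ take values of two kinds.
Either it names one of the $2^L$ products, with probability equal to the mass of
that product, and then each party samples from its normalised factor. Or it is a
vector $x\in\{\pm1\}^L$, with probability $2^{-L}p(x)$. In this case, let
$(x',z')$ be the pair with distribution $\omega_\eta^{\otimes n}$. The left party
outputs $(x,x')$, and the right party draws $(y,y')$ from the density
$G_{s/\eta}(x,z';\cdot,\cdot)/p(x)$. Since
\[ \Ex\bigl[D_{s/\eta}(z',y')\bigm| x'\bigr]=D_s(x',y'), \]
the second case contributes exactly $G_s$ to the joint density of the outputs.
The claim follows from \eqref{eq:split}.
\end{proof}

\begin{corollary}\label{cor:bond}
Assume that $\Cx(\beta_s)=2$ for one $s\in(0,1)$. Then $\Cx(\beta_\eta)=2$ for
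all $\eta\in(0,1)$, and $F(\omega)\ge\rank\omega$ for every $\omega$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:key} and \eqref{eq:F},
$2^{(K+1)n}\le2^{Kn+1}F(\omega_\eta)^n$ for all large $n$. Hence
$F(\omega_\eta)\ge2$, and equality holds by (A6).

Now let $2^n\le\rank\omega<2^{n+1}$. The bilinear form
$(f,g)\mapsto\Ex f(X)g(Y)$ has rank at least $2^n$ and takes the value $1$ at the
pair of constant functions $(1,1)$. So there are real functions $f_I,g_I$, indexed
by the subsets $I\subseteq\{1,\ldots,n\}$, with $f_\emptyset=g_\emptyset=1$, such
that $\Ex f_I(X)g_{I'}(Y)$ is $1$ for $I=I'$ and $0$ otherwise. For small
$\eta>0$, the expressions
\[ \sum_I\eta^{|I|/2}f_I(X)\prod_{i\in I}x_i \qquad\text{and}\qquad
	\sum_I\eta^{|I|/2}g_I(Y)\prod_{i\in I}y_i \]
are probability densities on $\{\pm1\}^n$ and thus define channels. The outputs
have joint density $\prod_i(1+\eta x_iy_i)$. Therefore
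$\omega_\eta^{\otimes n}\preceq\omega$ and $F(\omega)\ge2^n>\frac12\rank\omega$.
Apply this to $\omega^{\otimes j}$, take $j$-th roots and let $j\to\infty$.
\end{proof}

Semi-continuity prevents $\Cx$ from being trivial on the processes $\beta_s$.

\begin{lemma}\label{lem:nontrivial}
For every complexity measure, $1<\Cx(\beta_s)\le2$ if $s$ is sufficiently close
to $1$.
\end{lemma}
\begin{proof}
The upper bound is (A6). By (A1), it remains to exclude $\Cx(\beta_1)=1$. For odd
$m$, let $\psi^m$ be the process whose symbol at time $t$ is the majority of
$\xi_{t-m+1},\ldots,\xi_t$, where the $\xi_i$ are independent fair signs. A block
of $m$ symbols is a function of two consecutive blocks of $m$ signs. Hence the
$m$-blocking of $\psi^m$ is a channel image of $\beta(\omega_1^{\otimes m})$. If
$\Cx(\beta_1)=1$, then (A3)--(A5) give $\Cx(\psi^m)=1$. As $m\to\infty$, the
probability that two consecutive majorities differ tends to zero, so $\psi^m$
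converges to the equal mixture of two constant processes. By (A2) this mixture
has complexity at least $2$, which contradicts (A1).
\end{proof}

To pass from bond processes to arbitrary ones, we use two facts from ergodic
theory. Let $\sigma$ be the shift of a classical ergodic process $P$, on
two-sided sequences. First, the eigenfunctions of $\sigma$ generate a factor, the
\emph{Kronecker factor}, which is a rotation of a compact metrisable abelian group
with its Haar measure. The process is weakly mixing if and only if this factor is
trivial (\cite[Chapters~1 and~3]{Walters}). Second, if $P$ is weakly mixing, then
by Furstenberg's theorem (\cite[Section~3]{FKO}), for all events $A_0,\ldots,A_k$,
\begin{equation}\label{eq:furst}
	\lim_{M\to\infty}\frac1M\sum_{m=1}^M
	\Bigl(P\Bigl(\bigcap_{j=0}^k\sigma^{-jm}A_j\Bigr)-\prod_{j=0}^kP(A_j)\Bigr)^2=0 .
\end{equation}

\begin{proposition}\label{prop:lower}
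If $\Cx(\beta_s)=2$ for one $s\in(0,1)$, then $\Cx(\vphi)\ge\dim(\vphi)$ for every
process $\vphi$.
\end{proposition}
\begin{proof}
Every $\A$ admits an injective channel into the dual of an abelian algebra, namely
an informationally complete measurement. It preserves $\dim$ and does not increase
$\Cx$. So we may assume that $\vphi=P$ is classical. Because both $\Cx$ and $\dim$
satisfy (A2), we may also assume that $P$ is ergodic.

\smallskip\noindent\emph{1.\ Weakly mixing processes.}
Fix $n$ and let $m\ge2n$. Let $X_j$ and $Y_j$ be the words at the positions
$(jm-n,jm]$ and $(jm,jm+n]$. Keeping the first $n$ and the last $n$ symbols of each
block turns $P^{[m]}$ into the process $(Y_{j-1},X_j)_{j\in\Z}$. By (A4) and (A5),
its complexity is at most $\Cx(P)$. Each pair $(X_j,Y_j)$ has distribution
$P_{2n}$. By \eqref{eq:furst}, for each $k$ there are arbitrarily large $m$ for
which the joint distribution of $k+1$ consecutive pairs is within $1/k$ of the
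product distribution. Along a sequence of such $m$, the processes converge to
$\beta(P_{2n})$. Corollary~\ref{cor:bond} and (A1) give
\[ \rank P_{2n}\le F(P_{2n})\le\Cx(P), \]
and the claim follows from \eqref{eq:rank}.

\smallskip\noindent\emph{2.\ Finite Kronecker factor.}
Let the factor have $p$ points. An eigenfunction of $\sigma^p$ lies in a
finite-dimensional $\sigma$-invariant subspace of $L^2(P)$, so it is a sum of
eigenfunctions of $\sigma$. It is therefore constant on each of the $p$ fibres of
the factor. Consequently, $P^{[p]}$ has $p$ ergodic components, all weakly mixing.
Apply the first case to them, and use (A2) and (A5) for both $\Cx$ and $\dim$.

\smallskip\noindent\emph{3.\ Infinite Kronecker factor.}
The Haar measure has no atoms. For any $k$, there is thus a function $u$ on the
factor which takes $k$ values, each with positive probability. Choose
$m_i\to\infty$ such that the $m_i$-th power of the rotation tends to the identity.
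Since translation is continuous in $L^1$, we have
$P(u\circ\sigma^{m_i}\ne u)\to0$. Choose functions $u_i$, with values among those
of $u$, which depend only on $m_i$ consecutive symbols and satisfy
$P(u_i\ne u)\to0$. The process $(u_i\circ\sigma^{jm_i})_{j\in\Z}$ is a channel
image of $P^{[m_i]}$. As $i\to\infty$, it converges to a mixture of $k$ constant
processes. By (A1), (A2), (A4) and (A5), $\Cx(P)\ge k$. Hence $\Cx(P)=\infty$.
\end{proof}

\section{Non-Commutative Generators and Catalysis}\label{sec:upper}

Axiom (A6) applies only to processes with a generator, and the bound it gives can
be far above the dimension. We overcome these two obstacles in turn. All
constructions of this section produce abelian memories from abelian data.

We use the following link between a generator $(E,\pi)$ of $\vphi$ and the
canonical OOM $(V_\vphi,T,\vphi,\tr)$. Let $U\subseteq\B^*$ be the span of the
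vectors $E_{a_n}\cdots E_{a_1}\pi$, $n\ge0$. For $\mu\in U$, let $q\mu$ be the
functional $a_1\otimes\cdots\otimes a_n\mapsto\tr E_{a_n}\cdots E_{a_1}\mu$. Then
$q$ maps $U$ linearly onto $V_\vphi$, and on $U$ we have
\begin{equation}\label{eq:q}
	q\pi=\vphi,\qquad \tr\circ\, q=\tr,\qquad qE_a=T_aq .
\end{equation}

The first step is an approximation which does not raise the dimension. It is in
the spirit of Anderson's realisation theorem for classical processes with
positivity and forgetting properties (\cite{Anderson}). For processes with a
generator, inequality \eqref{eq:cut} below appears in \cite{HMO}.

\begin{lemma}\label{lem:dense}
Every process of dimension $d<\infty$ is a weak-$*$ limit of processes which have
dimension at most $d$ and a strictly positive generator.
\end{lemma}
\begin{proof}
\emph{1.\ Two inequalities.}
Choose a basis $v_1=\vphi,v_2,\ldots,v_d$ of $V_\vphi$ with $\tr v_i=0$ for
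$i\ge2$. Write $v_i=\vphi(a_i\otimes\cdot\,)$ with $a_i$ self-adjoint.
Stationarity gives $\pm v_i\le\|a_i\|\vphi$. For some $n$, restriction to
$\A^{\otimes n}$ is injective on $V_\vphi$. Hence there are self-adjoint
$b_1=\one,b_2,\ldots,b_d\in\A^{\otimes n}$ which are dual to this basis. For a
functional $\mu$ on at least $n$ sites, put
\[ \Gamma\mu=\sum_i\mu|_n(b_i)\,v_i,\qquad\text{and let}\qquad K=\sum_i\|a_i\|\,\|b_i\| . \]
Then $\Gamma$ preserves $\tr$, and $\Gamma(v|_m)=v$ for $v\in V_\vphi$ and
$m\ge n$. The map $\mu\mapsto\|a_i\|\|b_i\|\tr(\mu)\vphi\pm\mu|_n(b_i)v_i$ is
completely positive, because it equals
\[ \mu\mapsto\tfrac12\mu|_n\bigl(\|b_i\|+b_i\bigr)\bigl(\|a_i\|\vphi\pm v_i\bigr)
	+\tfrac12\mu|_n\bigl(\|b_i\|-b_i\bigr)\bigl(\|a_i\|\vphi\mp v_i\bigr). \]
Summing over $i$, we obtain, on any finite number of output sites,
\begin{equation}\label{eq:Gamma}
	-K\tr(\cdot)\vphi\le\Gamma\le K\tr(\cdot)\vphi .
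\end{equation}
Applying $\Gamma$ to the last $n$ sites of $\vphi_{i+n}$ and keeping $j$ output
sites gives $\vphi_{i+j}$. Therefore
\begin{equation}\label{eq:cut}
	\vphi_{i+j}\le K\,\vphi_i\otimes\vphi_j\qquad\text{for all }i,j .
\end{equation}

\smallskip\noindent\emph{2.\ Random cuts.}
Let $0<\eps<1$. Cut each bond of the chain independently with probability $\eps$,
and put independent marginals of $\vphi$ on the resulting segments. This defines a
process $\psi$, which tends to $\vphi$ as $\eps\to0$. It has the OOM
\[ T^\eps_a=T_a\circ\bigl((1-\eps)\,\id+\eps\tr(\cdot)\vphi\bigr) \]
on $V_\vphi$, with initial vector $\vphi=T^\eps_\one\vphi$. So $\dim(\psi)\le d$.

We construct a generator of $\psi^{[m]}$ with memory $\A^{\otimes m}$, for large
$m\ge n$. For $I=\{i_1<\cdots<i_l\}\subseteq\{0,\ldots,m-1\}$, define
trace-preserving maps from $(\A^{\otimes m})^*$ to $(\A^{\otimes2m})^*$ by
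\[ E^I\mu=\mu|_{i_1}\otimes\vphi_{i_2-i_1}\otimes\cdots\otimes\vphi_{i_l-i_{l-1}}\otimes\vphi_{2m-i_l}
	\quad(I\ne\emptyset),\qquad E^\emptyset\mu=(\Gamma\mu)|_{2m}, \]
where $\mu|_0=\tr\mu$. Let $E=\sum_Ip_IE^I$ with
$p_I=\eps^{|I|}(1-\eps)^{m-|I|}$. We regard the first $m$ sites as the output and
the last $m$ sites as the new memory. Expanding the product of the $T^\eps_a$
shows that
\[ E_{c_1\otimes\cdots\otimes c_m}(v|_m)=(T^\eps_{c_m}\cdots T^\eps_{c_1}v)|_m \]
for $v\in V_\vphi$ and self-adjoint $c_i\in\A$. Thus $E$, with the invariant state
$\vphi_m$, is an OOM of $\psi^{[m]}$.

It remains to check complete positivity. Each $E^I$ with $I\ne\emptyset$ is a
channel. If $0\in I$, then $E^I\ge K^{1-|I|}\tr(\cdot)\vphi_{2m}$ by
\eqref{eq:cut}. Together with \eqref{eq:Gamma}, this gives
\[ E\ge\sum_{I\ni0}p_IE^I+p_\emptyset E^\emptyset
	\ge\Bigl(\eps\bigl(1-\eps+\tfrac\eps K\bigr)^{m-1}-K(1-\eps)^m\Bigr)\tr(\cdot)\vphi_{2m}. \]
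The coefficient is positive for large $m$.

A generator of $\psi$ itself is obtained by storing each block and releasing it one
site at a time. Its memory is
$\bigoplus_{i=0}^{m-1}\A^{\otimes i}\otimes\A^{\otimes m}$, where $i$ is the number
of sites not yet released. In the invariant state, $i$ is uniformly distributed,
and the $i$-th summand carries the marginal of $E\vphi_m$ on the last $i+m$ sites.
The output is an average of shifts of $\psi$, and hence equals $\psi$.

\smallskip\noindent\emph{3.\ Strict positivity.}
Now let $(E,\pi)$ be a generator of $\psi$ with memory $\B$, and let $h$ be the
support projection of $\pi$. Since $E_\one\pi=\pi$, the state $E\pi$ is supported
in $\one\otimes h$. The same then holds for $E\mu$ whenever $\mu$ is supported in
$h$. Replacing $\B$ by $h\B h$, we may assume that $\pi$ is faithful. For a
faithful state $\tau$ on $\A$ and $0<c<1$, the channel
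\[ (1-c)E+c\tr(\cdot)\,\tau\otimes\pi \]
is strictly positive and has the invariant state $\pi$. By \eqref{eq:q}, the
process it generates has the OOM $(1-c)T+c\tr(\cdot)\,\tau\otimes\psi$ on $V_\psi$,
where $T$ now refers to $\psi$. Its dimension is thus at most $d$, and it tends to
$\psi$ as $c\to0$.
\end{proof}

The second step is catalysis. The natural generator of a product needs one copy of
the memory of $\vphi$ for each of the $k$ dimensions of the other factor. If that
factor is nearly i.i.d., a single copy suffices. The other $k-1$ copies can be
replaced by the canonical OOM, whose negative entries are then only a small
perturbation.

\begin{proposition}\label{prop:cat}
Let $\vphi$ have dimension $d$ and a strictly positive generator with memory $\B$.
Let $n\in\N$ and $k=2^n$. Then, for all sufficiently small $\eta>0$, the process
$\vphi\otimes\beta_\eta^{\otimes n}$ has a generator with memory
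$\B\oplus\CC^{d(k-1)+1}$.
\end{proposition}
\begin{proof}
\emph{1.\ A mixed OOM.}
The process $\beta_\eta$ has the OOM on $\R^2$ which assigns to the symbol $(y,x)$
the matrix
\[ \frac14\begin{pmatrix}1\\ \sqrt\eta\,x\end{pmatrix}\begin{pmatrix}1&\sqrt\eta\,y\end{pmatrix}, \]
with the first basis vector as initial vector and the first coordinate as
evaluation form. Let $S$ be its $n$-th tensor power, written in blocks $S^{ij}$
with respect to $\R^k=\R\oplus\R^{k-1}$. Then $S^{00}$ is the uniform distribution
on the symbols. The other three blocks tend to zero as $\eta\to0$, and they vanish
when summed over all symbols.

Let $(E,\pi)$ be the given generator of $\vphi$, and let $U$ and $q$ be as in
\eqref{eq:q}. Extend $q$ linearly to $\B^*$, and choose a linear
$\iota\colon V_\vphi\to U$ with $q\iota=\id$. Put $Y=V_\vphi\otimes\R^{k-1}$. On
$\B^*\oplus Y$, define
\[ G_{a\otimes b}=\begin{pmatrix}E_a\,S_b^{00}&\iota T_a\otimes S_b^{01}\\[2pt]
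	T_aq\otimes S_b^{10}&T_a\otimes S_b^{11}\end{pmatrix}. \]
These operators leave $U\oplus Y$ invariant. By \eqref{eq:q}, on this subspace
$q\oplus\id$ intertwines $G_{a\otimes b}$ with $T_a\otimes S_b$. Moreover,
$G_{\one\otimes\one}=E_\one\oplus0$. Hence $G$ is an OOM of
$\vphi\otimes\beta_\eta^{\otimes n}$ with evaluation form $\tr\oplus\,0$, and its
initial vector $(\pi,0)$ is fixed by $G_{\one\otimes\one}$.

\smallskip\noindent\emph{2.\ Making it positive.}
Let $N=d(k-1)+1$ and $\B'=\B\oplus\CC^N$. Identify $Y$ with the subspace of
$(\CC^N)^*=\R^N$ on which $\tr$ vanishes, and let $e\in\R^N$ be the uniform
distribution. For $0<c<1$, define $J\colon\B^*\oplus Y\to(\B')^*$ and
$Q\colon(\B')^*\to\B^*\oplus Y$ by
\[ J(\mu,y)=\bigl(\mu-c\tr(\mu)\pi,\ y+c\tr(\mu)e\bigr),\qquad
	Q(\mu,p)=\bigl(\mu+\tr(p)\pi,\ p-\tr(p)e\bigr). \]
Both maps preserve the evaluation forms, and $QJ=\id$. Therefore
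$E'_{a\otimes b}=JG_{a\otimes b}Q$ is a trace-preserving OOM of the same process.
Its initial vector $J(\pi,0)=((1-c)\pi,ce)$ is an invariant state on $\B'$.

We claim that, for small $c$, the map $E'$ is strictly positive at $\eta=0$. There
it acts as follows. It emits a uniformly distributed symbol for the second process.
Independently, it applies the channel $(\mu,p)\mapsto\mu+\tr(p)\pi$, followed by the
map with the two components
\[ E-c\,\bigl((\id\otimes\tr)E\bigr)\otimes\pi\qquad\text{and}\qquad
	c\,\bigl((\id\otimes\tr)E\bigr)\otimes e . \]
Since $E$ is strictly positive, so is the second component, and so is the first one
for small $c$. Preceding a strictly positive map by a channel preserves strict
positivity. This proves the claim. With $c$ fixed, $E'$ depends continuously on
$\eta$, so it is completely positive for all small $\eta>0$.
\end{proof}

\section{Characterisations of Process Dimension}\label{sec:main}

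We now state the main results. Recall that all processes are stationary, with
finite-dimensional one-site algebras.

\begin{theorem}\label{thm:main}
In the classical setting as well as in the non-commutative setting, the following
are equivalent for a functional $\Cx$ with values in $[1,\infty]$ which satisfies
\textup{(A1)--(A6)}.
\begin{itemize}
\item[(a)] $\Cx(\vphi)=\dim(\vphi)$ for every process $\vphi$.
\item[(b)] $\Cx$ takes its values in $\N\cup\{\infty\}$.
\item[(c)] $\Cx$ takes no value strictly between $1$ and $2$.
\item[(d)] $\Cx(\beta_s)=2$ for one $s\in(0,1)$.
\end{itemize}
In particular, process dimension is the unique integer-valued solution of
\textup{(A1)--(A6)}.
\end{theorem}
\begin{proof}
Clearly (a) implies (b), and (b) implies (c). By Lemma~\ref{lem:nontrivial}, (c)
implies (d). Assume (d). Then $\Cx\ge\dim$ by Proposition~\ref{prop:lower}. For the
opposite inequality, we may assume $d=\dim(\vphi)<\infty$.

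Suppose first that $\vphi$ has a strictly positive generator, with memory $\B$.
Given $n$, choose $\eta\in(0,1)$ as in Proposition~\ref{prop:cat}. By
Corollary~\ref{cor:bond}, $\Cx(\beta_\eta)=2$, however small $\eta$ is. Hence (A3)
and (A6) give
\[ 2^n\,\Cx(\vphi)=\Cx\bigl(\vphi\otimes\beta_\eta^{\otimes n}\bigr)\le w(\B)+2^nd . \]
Since $\B$ does not depend on $n$, it follows that $\Cx(\vphi)\le d$. For general
$\vphi$, this inequality now follows from Lemma~\ref{lem:dense} and (A1). Finally,
$\dim$ satisfies the axioms by Proposition~\ref{prop:dim}.
\end{proof}

\begin{remark}
The price $w$ of quantum memory was arbitrary, and it has disappeared from the
answer. The chain in which neighbouring sites share maximally entangled pairs of
$k$-level systems has a generator with memory $M_k(\CC)$, and its dimension is
$k^2$. So an integer-valued complexity measure must count a qubit of memory as four
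states. None is bounded by the Hilbert space dimension of the memory.
\end{remark}

The same constructions describe process dimension without any axioms. Let
$\mem(\vphi)$ be the least vector space dimension of the memory algebra of a
generator of $\vphi$, and $\mem(\vphi)=\infty$ if there is no generator. In the
classical setting, this is the least number of states of an HMM. The processes
$\chi=\beta_\eta^{\otimes n}$ satisfy $\mem(\chi)=\dim(\chi)=2^n$. We use them as
catalysts and define the \emph{catalytic memory cost}
\[ \cat(\vphi)=\inf\Bigl\{\frac{\mem(\vphi\otimes\chi)}{\mem(\chi)}\Bigm|
	\chi=\beta_\eta^{\otimes n},\ n\in\N,\ 0<\eta<1\Bigr\}. \]

\begin{theorem}\label{thm:cat}
In both settings, $\cat(\vphi)=\dim(\vphi)$ if $\vphi$ has a strictly positive
generator. On the set of all processes over a given algebra, $\dim$ is the largest
weak-$*$ lower semi-continuous function that does not exceed $\cat$.
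\end{theorem}
\begin{proof}
We have $\mem(\vphi\otimes\chi)\ge\dim(\vphi)\dim(\chi)$, so $\cat\ge\dim$
everywhere. If $\vphi$ has a strictly positive generator with memory $\B$, then
Proposition~\ref{prop:cat} gives $\cat(\vphi)\le\dim(\vphi)+2^{-n}\dim\B$ for every
$n$. This proves the first claim. By Lemma~\ref{lem:dense} and the first claim,
every lower semi-continuous function below $\cat$ is below $\dim$. Since $\dim$ is
itself lower semi-continuous, the second claim follows.
\end{proof}

The saving due to the catalyst can be arbitrarily large, even if a classical
generator of the pair is compared with quantum generators of its parts.

\begin{corollary}
For every $M$, there are classical processes $\vphi$ and $\chi$ with finite HMMs and
the following properties. Every generator of $\vphi$, classical or quantum, has a
memory algebra of dimension greater than $M$. Yet $\vphi\otimes\chi$ has an HMM with
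fewer than $4\mem(\chi)$ states.
\end{corollary}
\begin{proof}
By \cite[Theorem~7]{FLW}, there is a classical stationary process of dimension three
which has no generator with finite-dimensional quantum memory. The processes over
its alphabet which have a generator with $\dim\B\le M$ form a compact set. By
Lemma~\ref{lem:dense}, in the classical setting, there is a process $\vphi$ outside
this set with $\dim(\vphi)\le3$ and a strictly positive HMM. By
Theorem~\ref{thm:cat}, $\cat(\vphi)\le3$ in the classical setting.
\end{proof}

We finish with examples, in the classical setting, which show what happens when a
hypothesis of Theorem~\ref{thm:main} is dropped. We do not claim that the list of
axioms is minimal.

\begin{example}
The first three functionals are defined by the joint distribution of past and
future. The ergodic component of a trajectory can be read off from either half, so
this distribution is block diagonal with respect to the components. This gives (A2)
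in these cases.
\begin{enumerate}
\item Let $\Cx(P)=\sup_n\sum_{u,v}P(uv)^2/\bigl(P(u)P(v)\bigr)$, where $u,v$ range
	over the words of length $n$ and positive probability. This is one plus the
	$\chi^2$-information between past and future, and it satisfies (A1)--(A5) by the
	usual properties of the $\chi^2$-divergence. It is also the sum of the squared
	singular values of a conditional expectation operator of rank $\dim(P)$. Hence
	$\Cx\le\dim$, and (A6) holds. But $\Cx(\beta_s)=1+s^2$. So the axioms alone do not
	imply (a), and $s=1$ cannot be allowed in (d).
\item The least number of values of a random variable given which past and future
	are independent satisfies all axioms except (A3). If $\omega$ is uniform on the
	pairs $(i,j)\in(\Z/4\Z)^2$ with $j-i\in\{0,1\}$, this number is $4$ for
	$\beta(\omega)$, whereas the dimension is $3$.
\item The rank of the joint distribution of past and future, with one site between
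	them left out, satisfies all axioms except (A5). It equals $1$ on $\beta_s$.
\item Count the non-zero eigenvalues of $T_\one$ on $V_P$ with algebraic
	multiplicity, and assign the value $\infty$ if $\dim(P)=\infty$. Finite ergodic
	decompositions, products, channels and blocking replace $T_\one$ by a direct sum,
	a tensor product, a subquotient and a power, respectively. So all axioms except
	(A1) hold, and the value on $\beta_s$ is $1$.
\item The constant $1$ satisfies all axioms except (A2).
\end{enumerate}
By the last two examples, neither of the two properties established in \cite{LSA}
can be omitted from the characterisation.
\end{example}

\begin{thebibliography}{99}\small

\bibitem{Anderson} B.~D.~O. Anderson. The realization problem for hidden Markov
models. \emph{Math. Control Signals Systems} 12 (1999), 80--120.

\bibitem{BTG} G.~Berk, J.~Thompson, M.~Gu. Isolating cause in a quantum world.
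arXiv:2611.40329.

\bibitem{BNT} W.~Bialek, I.~Nemenman, N.~Tishby. Predictability, complexity, and
learning. \emph{Neural Comput.} 13 (2001), 2409--2463.

\bibitem{CLT} Y.~M. Chee, Q.~T. Le, H.~Ta. On the asymptotic nonnegative rank of
matrices and its applications in information theory. Preprint, 2023.

\bibitem{CY} J.~P. Crutchfield, K.~Young. Inferring statistical complexity.
\emph{Phys. Rev. Lett.} 63 (1989), 105--108.

\bibitem{FLW} M.~Fanizza, J.~Lumbreras, A.~Winter. Quantum theory in finite dimension
cannot explain every general process with finite memory. arXiv:2209.11225.

\bibitem{FNW} M.~Fannes, B.~Nachtergaele, R.~F. Werner. Finitely correlated states on
quantum spin chains. \emph{Comm. Math. Phys.} 144 (1992), 443--490.

\bibitem{FR} M.~Fox, H.~Rubin. Functions of processes with Markovian states.
\emph{Ann. Math. Statist.} 39 (1968), 938--946.

\bibitem{FKO} H.~Furstenberg, Y.~Katznelson, D.~Ornstein. The ergodic theoretical
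proof of Szemer\'edi's theorem. \emph{Bull. Amer. Math. Soc.} 7 (1982), 527--552.

\bibitem{Gilbert} E.~J. Gilbert. On the identifiability problem for functions of
finite Markov chains. \emph{Ann. Math. Statist.} 30 (1959), 688--697.

\bibitem{Heller} A.~Heller. On stochastic processes derived from Markov chains.
\emph{Ann. Math. Statist.} 36 (1965), 1286--1291.

\bibitem{HMO} F.~Hiai, M.~Mosonyi, T.~Ogawa. Large deviations and Chernoff bound for
certain correlated states on a spin chain. \emph{J. Math. Phys.} 48 (2007), 123301.

\bibitem{Jaeger} H.~Jaeger. Observable operator models for discrete stochastic time
series. \emph{Neural Comput.} 12 (2000), 1371--1398.

\bibitem{JP} D.~Jonathan, M.~B. Plenio. Entanglement-assisted local manipulation of
pure quantum states. \emph{Phys. Rev. Lett.} 83 (1999), 3566--3569.

\bibitem{Loehr} W.~L\"ohr. Properties of the statistical complexity functional and
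partially deterministic HMMs. \emph{Entropy} 11 (2009), 385--401.

\bibitem{LSA} W.~L\"ohr, A.~Szko{\l}a, N.~Ay. Process dimension of classical and
non-commutative processes. arXiv:1108.3984.

\bibitem{OBAJ} E.~Olbrich, N.~Bertschinger, N.~Ay, J.~Jost. How should complexity
scale with system size? \emph{Eur. Phys. J. B} 63 (2008), 407--415.

\bibitem{RE} P.~M. Riechers, T.~J. Elliott. Identifiability and minimality bounds of
quantum and post-quantum models of classical stochastic processes. arXiv:2509.03004.

\bibitem{Strassen} V.~Strassen. The asymptotic spectrum of tensors. \emph{J. Reine
Angew. Math.} 384 (1988), 102--152.

\bibitem{VGGT} A.~Vandaele, N.~Gillis, F.~Glineur, D.~Tuyttens. Heuristics for exact
nonnegative matrix factorization. \emph{J. Global Optim.} 65 (2016), 369--400.

\bibitem{Walters} P.~Walters. \emph{An Introduction to Ergodic Theory}. Springer,
1982.

\bibitem{Wyner} A.~D. Wyner. The common information of two dependent random
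variables. \emph{IEEE Trans. Inform. Theory} 21 (1975), 163--179.

\end{thebibliography}

\end{document}
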